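# Approximating the Communication Radius of Anonymous Agents in 2D and 3D Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected multi-agent pathfinding with radius communication is PSPACE-complete in 3D grids, and it was recently shown to remain so in 2D grids. We ask whether the two settings still behave alike when the least sufficient radius only has to be approximated. We consider $k$ anonymous agents and $N$ free cells in a grid of side $n$. In 2D, we approximate the least radius in polynomial time within a factor $O(\min\{k,\sqrt N,n^{2/3}\})$. When all pairs of agents must communicate directly and no two agents share a component of the environment, we obtain at most twice the optimum plus 8. In 3D, already with two floors and one agent per component, both radii are PSPACE-hard to approximate within $k^c$, $N^{1-\varepsilon}$ or $n^{1-\varepsilon}$, for all fixed $c,\varepsilon>0$. The 2D algorithms return a radius rather than a plan. They rest on a wall-following theorem for planar executions.

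## 1. Introduction

Connected multi-agent pathfinding (CMAPF) asks whether a team can reach its targets while its communication graph stays connected. It is PSPACE-complete on arbitrary graphs [2], and on 3D grids where agents communicate within a given radius [3]. Desbois, Sankur and Schwarzentruber [1] removed the third dimension by a reduction from the reconfiguration of linear planar 3-CNF formulas. Their result also covers *anonymous* agents, where any agent may take any target. As a decision problem, CMAPF is therefore as hard in the plane as in space.

The gadgets of [1] are built for radius 1, and their correctness depends on this exact value. A team designer usually asks a looser question: roughly how large must the radius be? The reduction rules out approximation ratios below 2 and gives no information about larger ones.

In this paper, we show that this question separates the two dimensions, unless P = PSPACE. We study the least sufficient radius $\rho^*$. We also study the least *spread* $\sigma^*$, which is the radius needed when all pairs of agents must communicate directly. Table 1 lists the results. In any fixed dimension, ratios $O(N)$ and $O(n)$ are trivial, so the lower bounds are nearly tight.

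| | 2D grid, polynomial time | Two floors, PSPACE-hard |
|---|---|---|
| Radius $\rho^*$ | ratio $O(\min\{k,\sqrt N,n^{2/3}\})$ | ratio $\max\{k^c,N^{1-\varepsilon},n^{1-\varepsilon}\}$ |
| Spread $\sigma^*$ | value at most $2\sigma^*+2\mu+6$ | the same ratio |

*Table 1. Results for anonymous agents. Here $\mu$ is the largest number of agents in a component of the environment. The lower bounds hold for $\mu=1$.*

When $\mu=1$, as in the instances of [1], anonymous and labeled agents give the same problem. Our algorithms do not cover labeled agents that share a component. They also do not output executions, since the ones they certify may be exponentially long.

The main step is topological. Suppose that a team can reach its targets in the plane with small spread, and ignore collisions. We prove that either the team can gather on one cell from both ends of its trip, or it can make the whole trip near a *guide* who walks back and forth along a single wall. The guide has one degree of freedom, and this lets us decide both alternatives in time polynomial in the number of agents.

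To our knowledge, no approximation algorithm for the radius was known. Earlier work on CMAPF identifies tractable communication structures [4], or studies the makespan for a given radius [5, 6, 7]. The closest algorithm is due to Har-Peled and Raichel [8], who minimize the largest pairwise distance among $k$ agents, without collisions, in time $O(N^k)$. Dumitrescu and Rote [9] give a 2-approximation for the Fréchet distance of $k$ curves, a setting in which the route of each agent is prescribed.

We borrow several ideas. We synchronize agents with the mountain climbing theorem [10, 11], and our greedy procedure is related to the algorithm of [12] for the weak Fréchet distance on a line. The guide is found by the parity argument behind the Hex theorem [13]. The hardness proof imitates the intersection of automata [14, 15].

**Outline.** Section 2 gives the model and removes collisions. Section 3 proves the wall-following theorem and shows how to test its conclusion. Section 4 derives the approximation algorithms, and Section 5 proves hardness on two floors.

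## 2. Background on Connected Multi-Agent Pathfinding

### 2.1. The setting

An *environment* is an undirected graph $G=(V,E_M)$ on a set $V\subset\mathbb Z^d$ of $N$ cells. Its *movement edges* join cells at distance 1, though not necessarily all such pairs. Distances $\|u-v\|$ are Manhattan distances, and *component* refers to movement edges. A 2D environment lies in an $n\times n$ grid. An environment with *two floors* lies in an $n\times n\times2$ grid.

A *configuration* is a tuple of $k\ge2$ distinct cells, which we also view as a set. In one step, each agent waits or crosses a movement edge, and no two agents exchange cells. An *execution* from $s$ to $t$ is a sequence of configurations, linked by steps, from $s$ to a permutation of $t$. Executions can be reversed.

A set of cells is *$\rho$-connected* if joining its pairs at distance at most $\rho$ gives a connected graph. Its *spread* is the largest distance between two of its cells. The spread of an execution is the largest spread of its configurations.

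**Definition 2.1 (Least radius and least spread).** Given $(G,s,t)$, let $\rho^*$ be the least integer $\rho\ge1$ such that some execution from $s$ to $t$ has only $\rho$-connected configurations. Let $\sigma^*$ be the least spread of an execution from $s$ to $t$.

We have
$$\rho^*\le\sigma^*\le(k-1)\rho^*.\tag{1}$$
To approximate $\rho^*$ within a factor $\alpha$ is to output a number in $[\rho^*,\alpha\rho^*]$, and likewise for $\sigma^*$.

Both quantities are infinite unless $s$ and $t$ have equally many cells in each component. Our algorithms assume this condition, which makes them finite by the next lemma. We write $\mu$ for the largest number of agents in a component.

### 2.2. Removing collisions

The following is a variant of the standard argument for unlabeled pebbles [16].

**Lemma 2.2.** *Let $G'$ be a subgraph of $G$, and let $S,S'\subseteq V(G')$ have equally many cells in each component of $G'$. There is an execution in $G'$ from $S$ to $S'$ during which every cell of $S\cap S'$ stays occupied.*

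*Proof.* If $S\neq S'$, take a path in $G'$ from some $a\in S\setminus S'$ to some $b\in S'\setminus S$. Let $a=v_0,v_1,\dots,v_\ell=b$ be its cells outside $S\setminus\{a\}$, in order. In $(S\setminus\{a\})\cup\{v_i\}$, let all agents on the path between $v_i$ and $v_{i+1}$ advance together. This gives $(S\setminus\{a\})\cup\{v_{i+1}\}$. We thus reach $(S\setminus\{a\})\cup\{b\}$, and conclude by induction on $|S\setminus S'|$. ∎

A *ghost execution* is defined like an execution, except that agents may share and exchange cells.

**Lemma 2.3.** *If some ghost execution from $s$ to $t$ has spread at most $D$, then $\sigma^*\le D+2\mu$.*

*Proof.* For a tuple $x$ of the ghost execution, let $A(x)$ and $B(x)$ be the subgraphs of $G$ induced by the cells within $\mu-1$ and $\mu$ movement edges, respectively, of some $x_i$.

A component of $A(x)$ has at least $\mu$ cells or is a whole component of $G$. In both cases it has at least as many cells as ghosts. Choose a set $S(x)$ of cells of $A(x)$ with exactly as many cells as ghosts in each component of $A(x)$. At the two ends, choose $s$ and $t$.

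If $x'$ follows $x$, then $B(x)$ contains $A(x)$ and $A(x')$, and $x_i,x'_i$ lie in the same component of $B(x)$. Lemma 2.2 therefore leads from $S(x)$ to $S(x')$ inside $B(x)$, whose spread is at most $D+2\mu$. ∎

## 3. Wall Following in 2D Environments

### 3.1. Level graphs

A *level graph* is a graph $F$ whose vertices carry integer levels that differ by at most 1 along each edge. For an interval $J$, we write $F[J]$ for the subgraph induced by the levels in $J$. Walks may wait.

A tuple of vertices is *aligned* if its entries have the same level. A *joint walk* is a sequence of aligned tuples in which each entry follows a walk. We write $X\sim Y$ if a joint walk leads from $X$ to $Y$.

**Lemma 3.1 (Mountain climbing [10, 11]).** *Consider finitely many walks, possibly in different level graphs, that start at level $a$, end at level $b$ and stay within $[a,b]$. Some joint walk leads from their first vertices to their last vertices, with each entry moving back and forth along its own walk.*

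A proof is recalled in Appendix A.

**Corollary 3.2.** *Let $C_1,\dots,C_k$ be components of $F[a,b]$, not necessarily distinct, each meeting levels $a$ and $b$. Then all aligned tuples of $C_1\times\dots\times C_k$ at level $a$ or $b$ are equivalent under $\sim$.*

*Proof.* By Lemma 3.1, every such tuple at level $a$ is equivalent to every such tuple at level $b$. ∎

### 3.2. Existence of a guide

Tile the plane by closed squares of side $1/2$ centered at the points of $\frac12\mathbb Z^2$. Let $\widehat G$ be the union of the tiles centered at cells of $G$ and at midpoints of movement edges.

Four tiles meet at each corner of the tiling. One is centered at a lattice point, two at midpoints of lattice edges incident to that point, and one at the center of a lattice square. The last is never used in $\widehat G$, and the first is used whenever one of the others is. Hence the boundary of $\widehat G$ is a disjoint union of simple closed polygons, which we call *walls*. We view each wall as a cycle of at least four *corners*, joined by segments of length $1/2$. There are $4N$ such corners in total.

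**Definition 3.3 (Guided execution).** A ghost execution $x^0,\dots,x^\ell$ is *$r$-guided* if there is a walk $w^0,\dots,w^\ell$ on one wall such that $\|x_i^j-w^j\|\le r$ for all $i,j$. A tuple is *gathered* if all its entries are equal.

An $r$-guided execution has spread at most $2r$.

**Theorem 3.4.** *Let $G$ be a 2D environment with an execution from $s$ to $t$ of spread at most $D$. For $r=D+3$, at least one of the following holds.*

- *(a) There is an $r$-guided ghost execution from $s$ to $t$.*
- *(b) There is an $r$-guided ghost execution from $s$ to a gathered tuple, and one from $t$ to a gathered tuple.*

For example, two agents in neighboring concentric corridors cannot gather, but they can follow a wall between the corridors. A team crossing the middle of a large empty room has no long wall nearby, but it can gather.

Let $c^0,\dots,c^T$ be the execution. Let $\Gamma_\tau$ be the convex hull of $c^\tau$, which has diameter at most $D$. We define two level graphs whose level is the time $\tau\in\{0,\dots,T\}$.

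- The vertices of $H$ are the pairs $(\tau,u)$ where $u$ is a cell within $5/4$ of $\Gamma_\tau$.
- The vertices of $W$ are the pairs $(\tau,w)$ where $w$ is a wall corner within $7/4$ of $\Gamma_\tau$.

Two pairs are adjacent if their times differ by at most 1 and their second entries are equal or adjacent, in $G$ or on a wall respectively. If $(\tau,u)\in H$ and $(\tau,w)\in W$, then $\|u-w\|\le D+3$. A joint walk with $k$ entries in $H$ and one entry in $W$ therefore gives an $r$-guided execution.

The trajectory $(\tau,c_i^\tau)_\tau$ of each agent is a walk in $H$. Call a time $\theta$ *merged* if all the vertices $(0,s_i)$ lie in one component of $H[0,\theta]$.

**Claim 3.5.** *If $\theta$ is not merged, then $W[0,\theta]$ has a walk from level $0$ to level $\theta$ in which every vertex $(\tau,w)$ has $w$ within $3/4$ of $\Gamma_\tau$.*

*Proof.* For $\theta=0$, take a corner of the tile of $s_1$. Assume $\theta\ge1$, and choose agents $i,j$ such that $(0,s_i)$ and $(0,s_j)$ lie in different components of $H[0,\theta]$. Interpolate their motions linearly, and define
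$$f(\tau,\lambda)=(1-\lambda)c_i^\tau+\lambda c_j^\tau\qquad\text{on }[0,\theta]\times[0,1].$$
Write $[\tau]$ for an integer nearest to $\tau$. The point $f(\tau,\lambda)$ is within $1/2$ of $f([\tau],\lambda)\in\Gamma_{[\tau]}$.

Triangulate the rectangle so finely that $\tau$ and $f$ each vary by less than $1/4$ on every triangle. Call an edge of the triangulation *clear* if $f$ maps all of it into $\widehat G$. The edges on the sides $\lambda=0$ and $\lambda=1$ are clear. Color a vertex black if clear edges join it to the side $\lambda=0$, and white otherwise.

*The side $\lambda=1$ is white.* To a vertex $(\tau,\lambda)$ with $f(\tau,\lambda)\in\widehat G$, associate $([\tau],u)$, where $u$ is a lattice point nearest to $f(\tau,\lambda)$. Then $u$ is a cell within $3/4$ of $f(\tau,\lambda)$, so this pair belongs to $H[0,\theta]$. If two points of $\widehat G$ are less than $1/4$ apart and are rounded to different cells, then both lie in the tile of a movement edge joining these cells. Hence a path of clear edges yields a walk in $H[0,\theta]$. A black vertex on the side $\lambda=1$ would thus connect $(0,s_i)$ to $(0,s_j)$, a contradiction.

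*Construction of the walk.* The side $\tau=0$ has an odd number of bichromatic edges, and the sides $\lambda=0$ and $\lambda=1$ have none. Every triangle has zero or two. So there is a sequence of bichromatic edges from the side $\tau=0$ to the side $\tau=\theta$ in which consecutive edges share a triangle.

The $q$-th of these edges is not clear, and its black end is mapped into $\widehat G$. It therefore contains a point $(\tau_q,\lambda_q)$ that is mapped onto a wall. Let $w_q$ be a corner of that wall within $1/4$ of this image.

Consecutive images are less than $1/4$ apart. Either they lie on the same wall segment, or they lie on two segments with a common corner and are both rounded to that corner. Thus $w_q$ and $w_{q+1}$ are equal or adjacent, and $([\tau_q],w_q)_q$ is the required walk. ∎

*Proof of Theorem 3.4.* If $T$ is not merged, apply Lemma 3.1 to the $k$ trajectories and the walk of Claim 3.5. This gives (a).

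Otherwise, let $\theta$ be the least merged time. We first find a walk in $W[0,\theta]$ from level $0$ to level $\theta$. If $\theta=0$, take a corner of the tile of $s_1$. If $\theta>0$, Claim 3.5 gives a walk ending at some $(\theta-1,w)$. We may append $(\theta,w)$, because every point of $\Gamma_{\theta-1}$ is within 1 of $\Gamma_\theta$.

Since $\theta$ is merged, each $(0,s_i)$ has a walk in $H[0,\theta]$ to $(\theta,c_1^\theta)$. Lemma 3.1 gives an $r$-guided execution from $s$ to a gathered tuple. The time $T$ is also merged for the reversed execution, so the same holds for $t$. This gives (b). ∎

### 3.3. Deciding guided reachability

**Theorem 3.6.** *Given a 2D environment, a number $r$ and two $k$-tuples of cells $x,y$, one can decide in polynomial time whether an $r$-guided ghost execution leads from $x$ to a permutation of $y$.*

We try every wall. Let $w_0,\dots,w_{L-1}$ be its corners, and extend this sequence periodically to $\mathbb Z$. Let $F$ be the level graph with vertices $(z,u)$, of level $z\in\mathbb Z$, such that $u\in V$ and $\|u-w_z\|\le r$. Two vertices are adjacent if their levels differ by at most 1 and their cells are equal or joined by a movement edge. Guided executions along this wall are exactly the projections of joint walks in $F$.

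Adding $mL$ to all levels is an automorphism of $F$, which we write $v\mapsto v+m$. These *shifts* have at most $LN$ orbits on vertices.

We also try all first and last positions $z,z'\in\{0,\dots,L-1\}$ of the guide for which $X=((z,x_i))_i$ and $Y=((z',y_i))_i$ lie in $F$. It remains to decide whether $X$ is equivalent to a permutation of $Y+m$ for some $m\in\mathbb Z$.

For an interval $J\ni z$, let $C_i(J)$ be the component of $X_i$ in $F[J]$.

> **Algorithm 1: Grow$(X)$**
>
> 1. Set $J=[a,b]:=[z,z]$.
> 2. While $J$ has at most $LN$ levels:
>    - if every $C_i(J)$ has an edge to level $b+1$, increment $b$;
>    - else if every $C_i(J)$ has an edge to level $a-1$, decrement $a$;
>    - else return $J$.
> 3. Return *free*.

Call $J$ *good* for $X$ if every $C_i(J)$ meets both end levels of $J$, and $X$ is equivalent to all aligned tuples of $\prod_iC_i(J)$ at these levels.

**Invariant 3.7.** *The interval $[z,z]$ is good. If $[a,b]$ is good and every $C_i([a,b])$ has an edge to level $b+1$, then $[a,b+1]$ is good. The same holds downwards.*

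*Proof.* The first statement follows from Corollary 3.2. For the second, choose one such edge for each $i$. The tuple of their lower ends is equivalent to $X$, and so is the tuple of their upper ends. The new components meet levels $a$ and $b+1$, so Corollary 3.2 applies. ∎

**Claim 3.8.** *Suppose that Grow$(X)$ returns an interval $J$. An aligned tuple $Z$ satisfies $X\sim Z$ if and only if Grow$(Z)$ returns $J$ and $Z_i\in C_i(J)$ for all $i$.*

*Proof.* No joint walk from $X$ leaves $J$, since its first step outside $J$ would allow the algorithm to continue. As $J$ is good, it is exactly the set of levels reachable from $X$.

($\Rightarrow$) We have $Z_i\in C_i(J)$, and $Z$ reaches the same levels as $X$. Every interval built by Grow$(Z)$ is good for $Z$, so it lies in $J$ and has at most $LN$ levels. Hence Grow$(Z)$ returns its set of reachable levels, which is $J$.

($\Leftarrow$) Both $X$ and $Z$ are equivalent to any tuple of $\prod_iC_i(J)$ at the top level of $J$. ∎

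**Claim 3.9.** *Suppose that Grow$(X)$ returns free. Then every interval containing the last one built is good for $X$. An aligned tuple $Z$ satisfies $X\sim Z$ if and only if Grow$(Z)$ returns free and $X_i,Z_i$ lie in the same component of $F$ for all $i$.*

*Proof.* Let $J=[a,b]$ be good, with more than $LN$ levels. Take a path in $C_i(J)$ from level $a$ to level $b$, and consider its first vertex at each level. Two of these lie in the same orbit, so the path has a subpath from some $v$ to $v+m$ with $m>0$.

Concatenate the shifts of this subpath by $0,m,2m,\dots$. The resulting walk never goes below $a$ and eventually passes $b$, so $C_i(J)$ has an edge to level $b+1$. Symmetrically, it has an edge to level $a-1$. Invariant 3.7 now gives the first statement by induction.

($\Rightarrow$) The tuple $Z$ reaches all levels, so Grow$(Z)$ cannot return an interval. The condition on components is immediate.

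($\Leftarrow$) Take an interval $J$ that is good for both tuples and so large that $Z_i\in C_i(J)$ for all $i$. Conclude as in Claim 3.8. ∎

*Proof of Theorem 3.6.* Algorithm 1 runs in polynomial time, ignores the order of the entries and commutes with shifts. Run it on $X$ and $Y$. If exactly one run returns free, reject this choice of wall and guide positions.

If both runs return intervals, at most one shift $m$ makes them equal to the same interval $J$. By Claim 3.8, it suffices to check whether $X$ and $Y+m$ have equally many entries in each component of $F[J]$.

If both return free, we need some $m$ such that $X$ and $Y+m$ have equally many entries in each component of $F$, by Claim 3.9. Consider the quotient of $F$ by the shifts, and a component $Q$ of this quotient that contains the image of an entry. Lift a spanning tree of $Q$ to $F$. Every vertex above $Q$ is uniquely $v+h$ with $v$ in the lifted tree. Call $h$ its *index*.

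Let $\delta$ be the greatest common divisor of the index differences along the edges above $Q$. Then two vertices above $Q$ are connected in $F$ exactly when their indices agree modulo $\delta$. We have $\delta\ge1$, since the components of the entries are infinite. We have $\delta\le N$, since the lifted tree spans at most $LN$ levels.

Above $Q$, the requirement is that adding $m$ to the multiset of indices of $Y$ gives that of $X$, modulo $\delta$. Try all $\delta$ residues. If there are solutions, they form a coset of the stabilizer of this multiset, so they are described by one congruence on $m$. The congruences obtained from the different components $Q$ have a common solution if and only if every two of them agree modulo the greatest common divisor of their moduli. ∎

## 4. Approximation Results in 2D

### 4.1. The spread, and the radius of small teams

**Theorem 4.1.** *For anonymous agents in a 2D environment, one can compute in polynomial time a number $R$ such that*
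$$\sigma^*\le R\le2\sigma^*+2\mu+6\qquad\text{and}\qquad\rho^*\le R\le(4k+4)\rho^*.$$

*Proof.* Theorem 3.6 decides both alternatives of Theorem 3.4 for a given $r$. For (b), we try all $N$ gathered tuples. Find by binary search the least integer $r$ for which (a) or (b) holds. Theorem 3.4 gives $r\le\sigma^*+3$.

In both cases there is a ghost execution from $s$ to $t$ of spread at most $2r$. Indeed, in case (b) all cells of $s$ and $t$ lie in one component, and the ghosts can walk together between the two gathering cells. By Lemma 2.3, $R=2r+2\mu$ satisfies the first pair of inequalities. By (1),
$$\rho^*\le R\le2(k-1)\rho^*+2k+6\le(4k+4)\rho^*.\qquad∎$$

### 4.2. The radius of large teams

Let
$$\gamma=\min\left\{\lceil\sqrt{3N}\rceil,\ 3\lceil n^{1/3}\rceil^2\right\}.$$

**Theorem 4.2.** *For anonymous agents in a 2D environment, $\rho^*$ can be approximated in polynomial time within the factor $6\min\{k,\gamma\}+1=O(\min\{k,\sqrt N,n^{2/3}\})$.*

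If $k<\gamma$, this follows from Theorem 4.1. Assume $k\ge\gamma$. The team is then large enough to leave relays near every place it visits. We will use the following observation.

> (∗) In a $\rho$-connected set of at least $\gamma$ cells, every cell has at least $\gamma$ cells of the set within distance $(\gamma-1)\rho$, itself included.

**The test.** Fix an integer $\rho\ge1$, and let $\mathrm{ball}(p)$ be the set of cells within $\gamma\rho$ of $p$. A set $U\supseteq s$ *supports* a cell $p$ if the components of $G[U]$ that meet $\mathrm{ball}(p)$ together contain at least $\gamma$ cells of $s$. Enlarging $U$ preserves support.

Starting from $U=s$, repeatedly add a supported cell that is joined to $U$ by a movement edge. The final set $U(s)$ does not depend on the order of additions. Define $U(t)$ in the same way, counting cells of $t$. We accept $\rho$ if:

1. $s$ and $t$ are $\rho$-connected;
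2. $U(s)=U(t)$;
3. $s$ and $t$ have equally many cells in each component of $G[U(s)]$.

**Claim 4.3.** *If $\rho^*\le\rho$, then $\rho$ is accepted.*

*Proof.* Consider a $\rho$-connected execution, and suppose that it has stayed in $U(s)$ so far. Each agent is then in the component of $G[U(s)]$ that contains its initial cell. If an agent next moves to $v$, then by (∗) at least $\gamma$ agents currently lie in $\mathrm{ball}(v)$. So $v$ is supported, and $v\in U(s)$.

By induction, $t\subseteq U(s)$ and condition 3 holds. Thus $U(s)$ supports the same cells whether we count $s$ or $t$, which gives $U(t)\subseteq U(s)$. Reversing the execution gives equality. ∎

**Claim 4.4.** *If $\rho$ is accepted, then $\rho^*\le(6\gamma+1)\rho$.*

*Proof.* Put $U=U(s)$, and list its cells in order of insertion, beginning with $s$. Every intermediate set $U'$ from $s$ to $U$ is $\rho$-connected. Going through the list, declare a cell a *center* if it is more than $2\gamma\rho$ away from all earlier centers.

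The balls of the centers are disjoint, and each has at least $\gamma$ cells by (∗). Moreover, a $\gamma\times\gamma$ box holds at most one center. The number of centers is therefore at most
$$\min\{N/\gamma,\ \lceil n/\gamma\rceil^2\}\le\gamma/3.$$

A *relay set* for $U'$ consists of one cell of $U'$ in the ball of each center of $U'$. Every cell of $U'$ is within $3\gamma\rho$ of a relay. Since $U'$ is $\rho$-connected, every configuration in $U'$ that contains a relay set is $(6\gamma+1)\rho$-connected. We keep a relay set occupied at all times.

*Deployment.* Initially $U'=s$, and its centers form an occupied relay set $K$. If the next cell $p$ is not a center, add it to $U'$ without moving any agent.

If $p$ is a center, the components of $G[U']$ that meet $\mathrm{ball}(p)$ hold at least $\gamma>|K|$ agents. One of these components therefore has an occupied cell outside $K$. Choose a cell $v\in\mathrm{ball}(p)$ in that component. If $v$ is empty, use Lemma 2.2 in $G[U']$ to replace the spare occupied cell by $v$, keeping $K$ occupied. Then add $v$ to $K$ and $p$ to $U'$.

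We arrive at a configuration $c_s$ that contains a relay set $K_s$ for $U$. Starting from $t$, with its own centers, we likewise obtain $c_t\supseteq K_t$.

*Handover.* We build a third relay set $K'$, using the centers obtained from $s$. Each of them is supported by $U$, either by construction or, for cells of $s$, by (∗). When a center $p$ is treated, we have $|K_s\cup K_t\cup K'|<\gamma$. So some component of $G[U]$ that meets $\mathrm{ball}(p)$ has more agents than cells of this union. Add to $K'$ a cell of that component in $\mathrm{ball}(p)$.

Each component now has enough agents to cover its part of $K_s\cup K'$, and enough to cover its part of $K_t\cup K'$. Choose configurations $c'\supseteq K_s\cup K'$ and $c''\supseteq K_t\cup K'$ in $U$ with the correct number of agents per component. Lemma 2.2 leads from $c_s$ to $c'$, then to $c''$, then to $c_t$. These three executions keep $K_s$, $K'$ and $K_t$ occupied, respectively. Finally, reverse the deployment from $t$. ∎

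*Proof of Theorem 4.2.* Regard $0$ as rejected. The spread of $V$ is accepted by Claim 4.3, so bisection finds an accepted $\rho$ such that $\rho-1$ is rejected. The two claims give $\rho\le\rho^*\le(6\gamma+1)\rho$. Output $(6\gamma+1)\rho$. ∎

## 5. PSPACE-Hardness of Approximation on Two Floors

**Theorem 5.1.** *Fix $c,\varepsilon>0$. In environments with two floors, it is PSPACE-hard to approximate $\rho^*$, and likewise $\sigma^*$, within $\max\{k^c,N^{1-\varepsilon},n^{1-\varepsilon}\}$. This holds even with at most one agent per component, and hence for both anonymous and labeled agents.*

We reduce from Monotone Linear Planar 3-SAT Reconfiguration, which is PSPACE-complete [1, Section 7]. An instance gives a 3-CNF formula $\phi$ on $k$ variables and two satisfying assignments $\nu,\nu'$. It asks whether single variable flips lead from $\nu$ to $\nu'$ through satisfying assignments. We use only two properties of $\phi$: each literal occurs in at most two clauses, and no clause contains two opposite literals.

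**Rules.** The *neighbors* of variable $i$ are the other variables that share a clause with it. There are at most eight. A *rule* is a pair $(i,\alpha)$, where $\alpha$ is an assignment to the neighbors of $i$ that already satisfies every clause involving $i$. Flipping $i$ in a satisfying assignment preserves $\phi$ exactly when the assignment extends $\alpha$ for some rule $(i,\alpha)$. List the rules as $(i_j,\alpha_j)$ for $j=1,\dots,q$, where $q\le256k$.

**Environment construction.** Fix an integer $\Lambda\ge2k$. Variable $i$ with value $b\in\{0,1\}$ is represented by the *track* $h=2i-b$. Each track consists of a home and some lanes.

- The *home* of track $h$ is the path of cells $(-h,y,1)$ with $-2k(q+1)\le y\le0$.
- For each rule $j$ such that $\alpha_j$ does not assign $1-b$ to $i$, track $h=2i-b$ has a *lane*. With $y=-2kj-h$, the lane runs east from $(-h,y,0)$ to $(2j\Lambda+h,y,0)$, and then north to $(2j\Lambda+h,\Lambda,0)$. Its first cell is joined to the home above it.
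- For each rule $j$, a *flip edge* joins the last cells of its two lanes on tracks $2i_j-1$ and $2i_j$.

There are no other movement edges. As $(j,h)$ increases lexicographically, the horizontal part of the lane moves strictly south and its vertical part moves strictly east. Hence the lanes are disjoint.

Agent $i$ starts at $(-2i+\nu(i),0,1)$ and has target $(-2i+\nu'(i),0,1)$. It never leaves its own two tracks, so each component holds at most one agent. The tracks occupied by the agents encode an assignment.

**Claim 5.2.** *If $\nu$ can be reconfigured into $\nu'$, then $\sigma^*\le\beta:=2k(q+2)+1$. Otherwise $\sigma^*\ge\Lambda$.*

*Proof.* Consider a flip allowed by rule $j$. The current track of every agent has a lane for this rule. The agents first walk to the cells of these lanes with first coordinate $0$, and advance together to first coordinate $2j\Lambda$. They then continue to the cells with second coordinate $0$, and advance north together. Agent $i_j$ crosses the flip edge, and the team returns to the tops of its homes in the same way.

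At every moment, the agents lie in a box whose three extents are at most $2k$, $2k(q+1)$ and $1$. This proves the first statement.

Conversely, consider an execution of spread less than $\Lambda$. The encoded assignment changes only when an agent crosses a flip edge, say that of rule $j$. Every cell at distance less than $\Lambda$ from an end of this edge lies on the vertical part of a lane of rule $j$. Just before the crossing, all agents are therefore on such lanes. So the encoded assignment extends $\alpha_j$, and no other flip edge is crossed in the same step. The encoded assignments thus form a reconfiguration from $\nu$ to $\nu'$. ∎

*Proof of Theorem 5.1.* By (1) and Claim 5.2, both $\rho^*$ and $\sigma^*$ are at most $\beta$ on positive instances and at least $\Lambda/k$ on negative ones. The gap is $\Omega(\Lambda/k^3)$, while $n=O(k\Lambda)$ and $N=O(k^3\Lambda)$.

We may assume that $k$ exceeds any fixed constant. Take $\Lambda=k^C$ for a sufficiently large integer $C$ depending only on $c$ and $\varepsilon$. The construction then takes polynomial time, and the gap exceeds $k^c$, $N^{1-\varepsilon}$ and $n^{1-\varepsilon}$. ∎

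## 6. Perspectives

The second floor is used in Section 5 only to let the tracks cross near their homes. These crossings allow the whole team to visit many distant places while each agent stays on its own tracks. In the plane, Theorem 3.4 ties such a team to a single wall.

The exact approximability of $\rho^*$ in 2D remains open. Ratios below 2 are PSPACE-hard by [1], and we do not know whether a constant or polylogarithmic ratio is achievable. It is also open whether the factor 2 for the spread can be lowered. Finally, an extension to labeled agents that share a component would need a version of Lemma 2.3 that records their order in narrow corridors.

## Appendix A. Proof of the Mountain Climbing Lemma

We recall the classical parity proof of Lemma 3.1. The case $a=b$ is immediate, so let $a<b$. A joint walk is itself a walk in a level graph of aligned tuples. By induction, it therefore suffices to treat two walks. One walker can move within a level while the other waits, so we contract such stretches and assume that every step changes the level.

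Form a graph on the pairs $(i,j)$ of positions along the two walks that have equal levels. Join two such pairs if both positions differ by exactly 1. Suppose that position $i$ has $u$ neighbors one level up and $d$ neighbors one level down, and define $u',d'$ likewise for $j$. The degree of $(i,j)$ is $uu'+dd'$.

- If both positions are interior, then $u+d=u'+d'=2$, and the degree is even.
- If exactly one is an endpoint, the level is $a$ or $b$. Both neighbors of the interior position then lie on the same side, and the degree is 2.
- If both are endpoints, the pair is the initial or the final one, and the degree is 1.

The initial and final pairs are the only vertices of odd degree, so they lie in the same component. ∎
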